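# Reset iDroop: A sharp logarithmic limit on decoupling steady-state and dynamic performance in proportional swing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic droop (iDroop) lets inverters keep the droop gain set by economics while bringing the frequency variance within $\varepsilon$ of its minimum. If the economic gain differs from the variance-optimal gain, the price is a settling time of order $1/\varepsilon$. This paper finds the shortest possible settling time, to first order as $\varepsilon\to0$, over all causal controllers, including nonlinear and time-varying ones. We consider linearized swing networks with white noise and unconstrained inverters. Topology and inertias are arbitrary, while damping, droop and noise scale with the bus ratings.

For a single step, with the error averaged over its arrival time, the optimum is an explicit constant times $\log(1/\varepsilon)$. The constant is set by the best-informed inverter, so signalling through the grid cannot pool measurements. For $n$ equally rated buses, the best communication-free controller is asymptotically $n$ times slower than the best centralized one, and iDroop with a local reset of one gain, on a common clock, attains its limit.

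## I. Introduction

The droop gain of an inverter has two jobs. It fixes the inverter's share of a power imbalance, and it determines how load fluctuations and measurement noise reach the grid frequency. Generation costs select one value for it, and the noise levels usually select another.

Mallada [1] proposed iDroop to resolve this conflict. Jiang, Pates and Mallada computed its $\mathcal H_2$ norm for homogeneous [2] and proportional [3] networks. They showed that it approaches the variance of the best static droop, with the economic steady state, as its filter rate $\delta$ tends to zero. However, the excess variance is of order $\delta$, and the steady state is reached only after a time of order $1/\delta$. These results leave open how much of that delay is unavoidable.

This paper answers the question for linearized swing networks with proportional damping, droop and white noise. Suppose that the variance must be within $\varepsilon$ of its minimum at every operating point. As $\varepsilon\to0$, the shortest settling time after a step is

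$$
(1+o(1))\,\frac{2(k_1^2+D^2k_2^2)}{q_{\max}\,\bar\Delta^2}\,\log\frac1\varepsilon . \tag{1}
$$

Here $k_1$ and $k_2$ are the power and measurement noise levels, $D$ is the damping, and $\bar\Delta$ is the step per bus. The number $q_{\max}$ is the largest total rating of the buses whose frequency a single inverter reads. Topology and inertia do not appear, and neither does the economic gain, provided it differs from the variance-optimal gain. One family of controllers attains (1) for all steps.

Trade-offs between noise and convergence rate have been studied for linear secondary controllers [4]. Our expression for the minimum variance is a Kalman filter computation of the kind made for passive and lossless systems in [5], [6]. Delays of the form "logarithm over information rate", and their proof by change of measure, come from quickest change detection [7], [8]. Raising a filter gain after a likelihood ratio test goes back to [9], and related logarithmic laws hold for the filtering of rare jumps [10].

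Two features of the grid require new arguments. First, each inverter acts on the measurements of the others and can use the plant as a channel [11], [12]. The lower bound must cover every such scheme. Second, a false alarm at one bus perturbs the tests at all buses. The construction must prevent cascades of alarms at an exponentially small level of probability.

*Paper Organization:* Section II gives the model. Section III defines the performance metrics and proves the lower bound. Section IV introduces reset iDroop, which attains the bound when all inverters are equally well informed. Section V attains it in the remaining cases, and Section VI concludes.

## II. Network Model

### A. Generators and Loads

We consider a connected network of $n$ buses with Laplacian $L$ and inertias $M=\operatorname{diag}(M_i)\succ0$. The ratings $\Phi=\operatorname{diag}(f_i)\succ0$ are normalized so that $\sum_if_i=n$. The dynamics are

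$$
\begin{aligned}
d\theta&=\omega\,dt,\\
M\,d\omega&=(p-L\theta-D\Phi\omega)\,dt+dU+k_1\Phi^{1/2}dW_1,\\
dY&=\omega\,dt+k_2\Phi^{-1/2}dW_2 .
\end{aligned}\tag{2}
$$

The scalar $D>0$ includes load damping and generator droop, and $k_1,k_2>0$. The vector $p$ is the net injection, $U$ is the energy delivered by the inverters, and $Y$ is the integrated frequency measurement, with $U(0)=Y(0)=0$. The processes $W_1,W_2$ are independent standard Brownian motions.

This is the scaling of [3], except that the inertias are free. The case $\Phi=I$ contains the homogeneous model of [1]. We write $\bar v=\frac1n\sum_iv_i$ and $|v|_\Phi^2=v^T\Phi v$.

### B. Inverters

Inverter $i$ reads the measurements of a set of buses $S_i\ni i$. A *controller* specifies each $U_i(t)$ as a measurable causal functional of $(Y_j)_{j\in S_i}$, continuous in $t$. It may depend on all network parameters. We set

$$
q_i=\sum_{j\in S_i}f_j,\qquad q_{\max}=\max_iq_i,\qquad q_{\min}=\min_iq_i .
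$$

Communication-free control has $q_i=f_i$, and centralized control has $q_i=n$.

Generation costs prescribe the droop gains [1, Thm. 1], which we take to be $rf_i$ with $r>0$. The variance-optimal droop gains are $\nu f_i$ [2], [3]. We write

$$
\nu=\sqrt{D^2+k_1^2/k_2^2}-D,\qquad a=D+r,\qquad b=D+\nu . \tag{3}
$$

In the *economic steady state*, every frequency equals $\omega^*=\bar p/a$ and inverter $i$ delivers the power $-rf_i\omega^*$. We assume $r\ne\nu$, since otherwise static droop does both jobs.

### C. Network Dynamics

Let $X=U+\nu\Phi Y$ be the departure from droop with gain $\nu$. Use the state $\xi=(L^{1/2}\theta,M^{1/2}\omega)\in\operatorname{range}(L)\times\mathbb R^n$, and put $G=[0\;\;M^{-1/2}]^T$. Then $\omega=G^T\xi$ and

$$
d\xi=A\xi\,dt+G(p\,dt+dX)+G\Phi^{1/2}(k_1dW_1-\nu k_2dW_2),
$$

where $A+A^T=-2bG\Phi G^T$. By LaSalle's principle, $A$ is Hurwitz. The impulse response $H(t)=G^Te^{At}G$ has transform

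$$
\hat H(s)=(Ms+b\Phi+L/s)^{-1},\qquad \hat H(0)=\mathbf 1\mathbf 1^T/(nb).
$$

We start from $\xi(0)\sim\mathcal N(0,\nu k_2^2I)$, independent of the noise. This is the stationary law when $p=0$ and $X=0$.

**Lemma 1 (Innovations Form).** *There are a standard Brownian motion $B$ and a centered Gaussian process $\omega^\circ$, depending neither on $p$ nor on the controller, such that $\omega=\omega^\circ+\chi$ and*

$$
dY=\chi\,dt+k_2\Phi^{-1/2}dB,\qquad \chi(t)=\int_0^tH(t-t')\,(p\,dt'+dX(t')). \tag{4}
$$

*Moreover, $\omega^\circ(t)$ is independent of $B|_{[0,t]}$, and $\mathbb E|\omega^\circ(t)|^2=J^*:=\nu k_2^2\sum_iM_i^{-1}$.*

*Proof.* Let $(\xi^\circ,\omega^\circ,Y^\circ)$ be the solution for $p=0$ and $X=0$, and put $B=\Phi^{1/2}Y^\circ/k_2$. Linearity gives (4). By (3), $k_1^2+\nu^2k_2^2=2b\nu k_2^2$, so the covariance of $\xi^\circ$ stays equal to $\nu k_2^2I$.

The matrix $\Sigma(t)=\mathbb E[\xi^\circ(t)Y^\circ(t)^T]$ satisfies
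$$\dot\Sigma=A\Sigma+\nu k_2^2G-\nu k_2^2G,\qquad \Sigma(0)=0,$$
and hence vanishes. For $t'\le t$ we get $\mathbb E[\xi^\circ(t)Y^\circ(t')^T]=e^{A(t-t')}\Sigma(t')=0$, which gives independence. It follows that $B$ is a martingale in its own filtration. Its quadratic variation is $tI$, so Lévy's theorem applies. ∎

We consider only well-posed controllers. This means that, for piecewise constant $p$, (4) has a unique solution, adapted to $B$, with $\mathbb E|\chi|^2$ locally integrable. For every constant vector $c$ we then have

$$
\mathbb E|\omega(t)-c|^2=J^*+\mathbb E|\chi(t)-c|^2 . \tag{5}
$$

## III. Limits on Steady State and Dynamic Performance

### A. Performance Metrics

For constant $p$, we measure the fluctuations around the economic steady state by

$$
J(p)=\limsup_{T_0\to\infty}\frac1{T_0}\int_0^{T_0}\mathbb E|\omega(t)-\omega^*\mathbf 1|^2dt . \tag{6}
$$

For iDroop this is the squared $\mathcal H_2$ norm of [1]–[3]. By (5), $J(p)\ge J^*$. A controller is *$\varepsilon$-quiet* if $J(p)\le J^*+\varepsilon$ for all $p\in\mathbb R^n$.

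Now let the injection step from $p$ to $p+\Delta$, with $\bar\Delta\neq0$, at a time $t_0$ unknown to the controller. The new target is $\omega^+=(\bar p+\bar\Delta)/a$. The excess error at lag $t$, averaged over the arrival time, is

$$
e(t)=\limsup_{T_0\to\infty}\frac1{T_0}\int_0^{T_0}\mathbb E|\omega(t_0+t)-\omega^+\mathbf 1|^2dt_0-J^* . \tag{7}
$$

Droop with gain $\nu$ would move the frequency by $\mu=\bar\Delta/b$ instead of $\bar\Delta/a$. It would leave the error $e_0=n(\mu-\bar\Delta/a)^2>0$. For a fixed $\rho\in(0,1)$, the *settling time* is

$$
\tau=\inf\{t'\ge0:\ e(t)\le\rho e_0\text{ for all }t\ge t'\}.
$$

We compare it with

$$
\tau_\varepsilon(q)=\frac{2k_2^2}{q\mu^2}\log\frac1\varepsilon=\frac{2(k_1^2+D^2k_2^2)}{q\bar\Delta^2}\log\frac1\varepsilon . \tag{8}
$$

### B. A Lower Bound for All Controllers

We take $t_0$ uniform on $[0,T_0]$ and independent of the noise. Let $\mathcal F_t$ be generated by $t_0$ and $Y|_{[0,t]}$. We use the following standard consequence of Girsanov's theorem.

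**Lemma 2 (Change of Drift).** *Let two laws $\mathbb P,\mathbb P'$ agree on $\mathcal F_{t_0}$. After $t_0$, let $Y$ have the noise in (4) and causal drifts $v$ and $v'$, respectively, one of which depends only on $(t,t_0)$. Let $\varsigma\ge t_0$ be a bounded stopping time with $\int_{t_0}^{\varsigma}|v-v'|_\Phi^2\le2k_2^2K$ on every path. Then*

$$
\Big|\sqrt{-\log\mathbb P(E)}-\sqrt{-\log\mathbb P'(E)}\Big|\le\sqrt K
$$

*for every $E\in\mathcal F_\varsigma$, unless both probabilities vanish.*

*Proof.* For $\lambda>1$, the Girsanov density in either direction has $\lambda$-th moment at most $e^{\lambda(\lambda-1)K}$. Hölder's inequality gives $\mathbb P'(E)\le e^{(\lambda-1)K}\mathbb P(E)^{1-1/\lambda}$. If $\mathbb P(E)=e^{-y^2}$ with $y>\sqrt K$, the choice $\lambda=y/\sqrt K$ gives $\mathbb P'(E)\le e^{-(y-\sqrt K)^2}$. Now exchange the two laws. ∎

**Theorem 1 (Settling Time Limit).** *Fix the network, the sets $S_i$, and $p,\Delta,\rho$. Every family of controllers with $J(p)\le J^*+\varepsilon$ satisfies*

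$$
\liminf_{\varepsilon\to0}\ \tau/\tau_\varepsilon(q_{\max})\ge1 .
$$

*Proof.* Fix $0<\beta<\beta'<1$, and put $\ell=\log(1/\varepsilon)$ and $T=\beta\tau_\varepsilon(q_{\max})$. For each $\varepsilon$ we take $T_0$ sufficiently large. Constants $C$ do not depend on $\varepsilon$, $T_0$ or the controller.

**Four laws.** Let $\varphi$ denote $\chi-\omega^*\mathbf 1$, computed from the path $Y$ by (4) as if no step occurred. Let $v(t)=\int_0^tH(t')\Delta\,dt'$, which tends exponentially to $\mu\mathbf 1$. Consider four laws that follow the closed loop until $t_0$, after which $Y$ has the following drifts:

| | no step | step |
|---|---|---|
| closed loop | $\mathbb P_0:\ \omega^*\mathbf 1+\varphi$ | $\mathbb P_1:\ \omega^*\mathbf 1+\varphi+v(t-t_0)$ |
| reference | $\mathbb Q_0:\ \omega^*\mathbf 1$ | $\mathbb Q_1:\ \omega^*\mathbf 1+v(t-t_0)$ |

**Local actions.** For $t\ge t_0$ define

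$$
Z(t)=M\varphi(t)+b\Phi\int_{t_0}^t\varphi+L\int_{t_0}^t\!\int_{t_0}^{t'}\varphi . \tag{9}
$$

Integrating the swing equation for $\chi$ gives $Z(t)=X(t)+c+c'(t-t_0)$, where $c$ and $c'$ are $\mathcal F_{t_0}$-measurable. Hence $Z_i$ is determined by $\mathcal F_{t_0}$ and $(Y_j)_{j\in S_i}$, although $\varphi_i$ need not be.

The inverse of the map (9) has the proper and stable transfer function $s\hat H(s)$. Thus, in $L^2[t_0,t]$ for any $t\le t_0+T$,

$$
\|Z\|\le CT^2\|\varphi\|,\qquad\|\varphi\|\le C\|Z\| . \tag{10}
$$

Let
$$E_i=\Big\{\int_{t_0}^{t_0+T}Z_i^2\ge\varepsilon^{1-\beta'}\Big\},\qquad E=\bigcup_iE_i.$$
Let $\varsigma$ be the first time at which some $\int_{t_0}^tZ_i^2$ reaches $\varepsilon^{1-\beta'}$, capped at $t_0+T$. Then $E\in\mathcal F_\varsigma$, and (10) gives $\int_{t_0}^\varsigma|\varphi|^2\le C\varepsilon^{1-\beta'}$. So Lemma 2 applies to $E$ with $K=o(1)$, both for $(\mathbb P_0,\mathbb Q_0)$ and for $(\mathbb P_1,\mathbb Q_1)$.

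**No inverter acts first.** The variance constraint and (5) give $\mathbb E_{\mathbb P_0}\int_{t_0}^{t_0+T}|\varphi|^2\le2T\varepsilon$. By (10) and Markov's inequality, $\mathbb P_0(E)\le CT^5\varepsilon^{\beta'}$. Therefore

$$
\mathbb Q_0(E_i)\le\mathbb Q_0(E)\le e^{-(\beta'-o(1))\ell}.
$$

Under the reference laws, the components of $Y$ evolve independently after $t_0$. Thus $\mathbb Q_1(E_i)$ is unchanged if we delete the drifts $v_j$ with $j\notin S_i$. We may then compare with $\mathbb Q_0$ on all of $[t_0,t_0+T]$, using

$$
K=\frac1{2k_2^2}\int_0^T\sum_{j\in S_i}f_jv_j^2\le\frac{q_i\mu^2T}{2k_2^2}+C\le\beta\ell+C .
$$

Lemma 2 yields $\mathbb Q_1(E_i)\le\exp[-(\sqrt{\beta'}-\sqrt\beta-o(1))^2\ell]$. A union bound gives $\mathbb Q_1(E)\to0$, and a last use of the lemma gives $\mathbb P_1(E)\to0$.

**Conclusion.** After the step,
$$\chi-\omega^+\mathbf 1=\varphi+v(\cdot-t_0)-(\bar\Delta/a)\mathbf 1.$$
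Outside $E$, on the lags $[T-1,T]$, this is within $o(1)$ in $L^2$ of a constant vector of squared norm $e_0$. Hence

$$
\int_{T-1}^T\mathbb E_{\mathbb P_1}\min\{e_0,|\chi(t_0+t)-\omega^+\mathbf 1|^2\}\,dt\ge e_0-o(1).
$$

If $\tau\le T-1$, then (5), (7) and the reverse Fatou lemma bound the upper limit of the left side, as $T_0\to\infty$, by $\rho e_0$. This is impossible for small $\varepsilon$. Finally, let $\beta\uparrow1$. ∎

### C. The Need for a Nonlinear Solution

Linear controllers are far from this bound, even if they are centralized and time-varying. For them, $\varphi(t)$ is a deterministic term plus a Wiener integral of $B$. The step adds the drift $\Phi^{1/2}v/k_2$ to $B$. By Cauchy–Schwarz, this multiplies the root mean square of $\varphi(t_0+t)$ by at most $1+C\sqrt t$. An $\varepsilon$-quiet linear controller therefore has

$$
\sqrt{e(t)}\ge|v(t)-(\bar\Delta/a)\mathbf 1|-\sqrt\varepsilon\,(1+C\sqrt t).
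$$

Consequently $\tau\ge c/\varepsilon$ for some $c>0$ and all small $\varepsilon$.

## IV. Dynamic Droop with Gain Reset (Reset iDroop)

We keep the structure of iDroop and let each bus schedule its own rate $\delta_i$. Put $Q_{ij}=f_j/q_i$ for $j\in S_i$, and $Q_{ij}=0$ otherwise. With $z(0)=0$, the controller is

$$
\textbf{Reset iDroop:}\qquad
\begin{aligned}
dU_i&=-\nu f_i\,dY_i+(\nu-r)f_iz_i\,dt,\\
dz_i&=\delta_i(t)\,dR_i,\qquad dR_i=d(QY)_i-z_i\,dt .
\end{aligned}\tag{11}
$$

For $Q=I$ and constant $\delta$, this has the iDroop transfer function $-f_i(\nu s+r\delta)/(s+\delta)$.

The schedule has two parameters, $\eta\in(0,1)$ and $\Lambda>0$. Set

$$
h=\eta\Lambda,\quad N=\lceil\eta^{-2}\rceil,\quad\gamma_0=e^{-\Lambda},\quad\alpha=\min\{1,a/b\},\quad q=q_{\min}.
$$

At each of the common test times $t=h,2h,\dots$, bus $i$ raises an *alarm* if

$$
|R_i(t)-R_i(t-T)|\ge(1+2\eta)k_2\sqrt{2\Lambda T/q}\quad\text{for some }T\in[h,\min\{Nh,t\}]. \tag{12}
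$$

Let $t_i$ be the time of its latest alarm, with time $0$ counted as one. Its rate is

$$
\delta_i(t)=\max\Big\{\frac{\gamma_0}h,\ \frac1{h+\alpha(t-t_i)}\Big\}. \tag{13}
$$

Below, the positive constants $c_0,C_0$ depend only on the model, and $C$ may also depend on $\eta$. None depends on $\Lambda$ or $p$. We fix $\eta$ and take $\Lambda$ large.

### A. Stability Analysis

On an interval where $p$ is constant, define

$$
\zeta=z-\omega^*\mathbf 1,\qquad x=\xi-\xi^\circ+A^{-1}G\big(p+(\nu-r)\Phi z\big).
$$

Thus $x$ measures the distance of the network from its quasi-static state. Put
$$\kappa=(\nu-r)/b,\qquad \Pi=\mathbf 1\mathbf 1^T\Phi/n,\qquad \Psi=I-\kappa\Pi.$$
The formula for $\hat H(0)$ gives $\chi-\omega^*\mathbf 1=\kappa\Pi\zeta+G^Tx$. Since $1-\kappa=a/b$, the symmetric matrix $\Phi\Psi$ satisfies $\Phi\Psi\succeq\alpha\Phi$.

From now on we use the scaled time $s=t/h$, so that tests occur at the integers. Put $\gamma_i=h\delta_i\in[\gamma_0,1]$, $\Gamma=\operatorname{diag}(\gamma_i)$, $m=\Psi\zeta$ and $\sigma=k_2/\sqrt h$. Using $Q\mathbf 1=\mathbf 1$, we obtain

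$$
\begin{aligned}
dR/h&=g\,ds+\sigma\,d\tilde B,& g&=-m+QG^Tx,\\
d\zeta&=\Gamma\,dR/h,& dx&=hAx\,ds+(\nu-r)A^{-1}G\Phi\,d\zeta .
\end{aligned}\tag{14}
$$

Each $\tilde B_i$ is a Brownian motion with variance $1/q_i$ per unit time. The components may be correlated.

Let $P\succ0$ solve $A^TP+PA=-I$, and define

$$
F=\zeta^T\Phi\Psi\zeta+x^TPx,\qquad\mathcal D=m^T\Phi\Gamma m+\tfrac h2|x|^2 .
$$

Note that $|\chi-\omega^*\mathbf 1|^2+|g|^2\le C_0F$ and $|\Gamma g|^2\le C_0\mathcal D$.

By Itô's formula, the drift of $F$ consists of $-2m^T\Phi\Gamma m-h|x|^2$, cross terms, and a noise term at most $C_0\sigma^2|\gamma|^2$. Since $\Gamma\preceq I$, the cross terms are at most $\frac12m^T\Phi\Gamma m+C_0|x|^2$. For large $h$, and whatever the alarms,

$$
\operatorname{drift}F\le-\tfrac32\mathcal D+C_0\sigma^2|\gamma|^2\le-c_0(\min_i\gamma_i)F-\mathcal D+C_0\sigma^2|\gamma|^2 . \tag{15}
$$

The next lemma excludes cascades. The idea is that an alarm adds only $O(\sigma^2)$ to $F$ through the noise term, whereas causing another alarm takes an amount of order one.

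**Lemma 3 (No Alarm Cascades).** *If $p$ is constant on $[s_0,s_1]$, then:*

*(a) $\mathbb EF(s_1)\le2e^{-c_0\gamma_0(s_1-s_0)}\mathbb EF(s_0)+C\sigma^2$.*

*(b) The expected number of alarms in $[s_0,s_1]$ and $\mathbb E\int_{s_0}^{s_1}(\mathcal D+|\gamma|^2)$ are both at most $C[1+\mathbb EF(s_0)+\gamma_0(s_1-s_0)]$.*

*Proof.* **One test.** Consider a test time $l$ with $I=[l-N,l+1]\subset[s_0,s_1]$. For a scaled window length $j\in[1,N]$, the threshold on $R_i/h$ is $(1+2\eta)\vartheta\sqrt j$, where

$$
\vartheta=\sigma\sqrt{2\Lambda/q}=k_2\sqrt{2/(\eta q)}.
$$

Cover $[1,N]$ by $C$ intervals of the form $[j_0,(1+\eta)j_0]$. On each, the Brownian maximal inequality and $q\le q_i$ show that
$$\sigma|\tilde B_i(l)-\tilde B_i(l-j)|\ge(1+\eta)\vartheta\sqrt j$$
holds for some $j$ with probability at most $2\gamma_0$. So, outside an event of probability $C\gamma_0$, an alarm of bus $i$ at $l$ implies

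$$
\int_{l-N}^l|g_i|\ge\eta\vartheta . \tag{16}
$$

The alarm also forces $\gamma_i\ge\frac12$ on $[l,l+1]$. Hence $\min_Im_i^2\le C\int_I\mathcal D$. Combining this with (16) gives

$$
1\le C\Big(\int_I\mathcal D+\sup_{s,s'\in I}|m(s)-m(s')|^2\Big).
$$

By (14), Cauchy–Schwarz and Doob's inequality, the supremum has expectation at most $C\,\mathbb E\int_I(\mathcal D+\sigma^2|\gamma|^2)$. Therefore

$$
\mathbb P(\text{bus }i\text{ alarms at }l)\le C\gamma_0+C\,\mathbb E\int_I(\mathcal D+\sigma^2|\gamma|^2). \tag{17}
$$

**Summing over tests.** For $\lambda\in\{0,c_0\gamma_0\}$, let $w(s)=e^{-\lambda(s_1-s)}$. With integrals and sums over $[s_0,s_1]$, put

$$
\mathsf G=\mathbb E\!\int w|\gamma|^2,\qquad\mathsf D=\mathbb E\!\int w\mathcal D,\qquad\mathsf A=\sum_{i,l}w(l)\,\mathbb P(\text{bus }i\text{ alarms at }l).
$$

Also put $\mathsf W=1+\gamma_0\int w$ and $\mathsf F=w(s_0)\mathbb EF(s_0)$. We claim that

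$$
\mathbb EF(s_1)+\mathsf D\le\mathsf F+C_0\sigma^2\mathsf G,\qquad
\mathsf A\le C(\mathsf W+\mathsf D+\sigma^2\mathsf G),\qquad
\mathsf G\le C(\mathsf W+\mathsf A).
$$

The first inequality integrates (15). The second sums (17). The windows overlap at most $N+2$ times, $w$ varies by a bounded factor on each, and at most $N+2$ tests have windows that leave $[s_0,s_1]$.

For the third, $\gamma_i$ exceeds $\gamma_0$ only within time $1/(\alpha\gamma_0)$ of its latest alarm. Over that time $w$ varies by a factor at most $e^{c_0/\alpha}$, and $\int\gamma_i^2\le1/\alpha$.

Together they give $\mathsf G\le C(\mathsf W+\mathsf F)+C\sigma^2\mathsf G$. Since $\sigma\to0$ as $\Lambda\to\infty$, the last term can be absorbed. Thus $\mathsf G,\mathsf D,\mathsf A\le C(\mathsf W+\mathsf F)$.

Taking $\lambda=0$ proves (b). For $\lambda=c_0\gamma_0$ we have $\mathsf W\le C_0$, and the first inequality proves (a). ∎

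### B. Steady State Optimality and Variance

**Theorem 2 (Reset iDroop Performance).** *Fix $\eta$, and let $\Lambda$ be sufficiently large. For every constant $p$, the noise-free closed loop converges exponentially to the economic steady state. With noise, $J(p)\le J^*+C_\eta e^{-\Lambda}$, where $C_\eta\ge1$ does not depend on $p$ or $\Lambda$.*

*Proof.* Without noise we take $\xi^\circ=0$, and (15) gives $\dot F\le-c_0\gamma_0F$. Hence $\omega$ and $z$ tend to $\omega^*\mathbf 1$, and the power in (11) tends to $-rf_i\omega^*$.

With noise we use $V=\sum_if_i\zeta_i^2/\gamma_i$, a weighting borrowed from the analysis of online gradient descent [13]. Alarms can only decrease $V$. Between alarms, $1/\gamma_i$ grows at rate at most $\alpha$. Since $\Phi\Psi\succeq\alpha\Phi$,

$$
\operatorname{drift}V\le-\tfrac\alpha2|\zeta|_\Phi^2+C_0|x|^2+C_0\sigma^2\sum_i\gamma_i .
$$

By Lemma 3(b), the long-run alarm rate and the time average of $\mathbb E|x|^2$ are at most $C\gamma_0$. Each alarm adds at most $\Lambda/\alpha$ to $\int(\gamma_i-\gamma_0)$, and $\sigma^2\Lambda=k_2^2/\eta$. So the time averages of $\mathbb E|\zeta|^2$ and $\mathbb EF$ are at most $C\gamma_0$. Now apply (5). ∎

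### C. Settling Time

**Theorem 3 (Reset iDroop Settling Time).** *For a given network and sets $S_i$, one can choose $\eta$ and $\Lambda$ as functions of $\varepsilon$ so that reset iDroop is $\varepsilon$-quiet for small $\varepsilon$ and*

$$
\limsup_{\varepsilon\to0}\ \tau/\tau_\varepsilon(q_{\min})\le1
$$

*for all $p$, all $\Delta$ with $\bar\Delta\ne0$, and all $\rho\in(0,1)$.*

*Proof.* Fix $\eta$ and put $u=(1+2\eta)^2\vartheta^2/\mu^2$. Consider steps in the compact set
$$\mathcal K_\eta=\{\Delta:\ |\Delta|\le1/\eta,\ 2\le u\le N-2\}.$$
Terms $o(1)$ refer to $\Lambda\to\infty$ and are uniform in $p$ and in $\Delta\in\mathcal K_\eta$. Let $s_*$ be the scaled arrival time. A bounded range of arrival times has no weight in (7), so we may take $s_*$ as large as needed.

**Before the step.** Lemma 3(a) gives $\mathbb EF\le C\sigma^2$ on $[s_*-N-1/\sigma,s_*)$. By (16) and Markov's inequality, each test in $[s_*-1/\sigma,s_*]$ produces an alarm with probability at most $C\sigma^2$. With probability $1-O(\sigma)$ none does. In that case every $\gamma_i$ is at most $C\sigma$ from $s_*$ until the next alarm.

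**Detection.** At the step, $\zeta$ jumps by $-(\bar\Delta/a)\mathbf 1$, $m$ by $-\mu\mathbf 1$, and $x$ by $A^{-1}G\Delta$. Hence

$$
F(s_*)\le2F(s_*-)+C_0|\Delta|^2 . \tag{18}
$$

Lemma 3 then gives $\mathbb EF\le C$ at all later times, and $\mathbb E\int_{s_*}^{s_*+N}|x|^2\le C\sigma^2$.

While the gains are $O(\sigma)$, (14) shows that $m$ moves by $O(\sigma)$ over a bounded time. Consequently, for every bus,

$$
\big(R_i(s)-R_i(s_*)\big)/h=\mu\,(s-s_*)_++O(\sigma)\quad\text{in probability}.
$$

This holds uniformly from $s_*-N$ until the earlier of $s_*+N$ and the next alarm.

At a test with lag $y=l-s_*\in(0,N]$, the normalized statistic is therefore

$$
\sup_{1\le j\le N}|\mu|\frac{\min\{j,y\}}{\sqrt j}+O(\sigma)=|\mu|\min\{y,\sqrt y\}+O(\sigma). \tag{19}
$$

Its threshold is $(1+2\eta)\vartheta=|\mu|\sqrt u$.

Discard the arrival times for which $s_*+u$ is within $\sqrt\sigma$ of an integer. They contribute $o(1)$ to (7), uniformly in $t$, because $\mathbb EF\le C$. For the other arrival times, with probability $1-o(1)$, the first alarm occurs at $\lceil s_*+u\rceil$ and at all buses together. In particular, the event

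$$
\Omega=\{\text{all buses alarm at a common test within distance }3/2\text{ of }s_*+u\}
$$

has probability $1-o(1)$.

**Recovery.** Let $s'=s_*+u+2$. The event $\Omega$ is determined by time $s'$. On $\Omega$ we have $\min_i\gamma_i(s)\ge1/(5+s-s')$ for $s\ge s'$, since later alarms only raise the gains. For fixed $K\ge1$, (15) and (18) give

$$
\mathbb E[F(s'+K);\Omega]\le C_0|\Delta|^2K^{-c_0}+o(1).
$$

On every path, $F(s'+K)$ is at most $F(s_*)+O(\sigma^2)$ plus a martingale term. That term has variance at most $C_0\sigma^2\int_{s_*}^{s'+K}\mathbb EF=o(1)$. With (18), this shows that $\mathbb E[F(s'+K);\Omega^c]=o(1)$. Lemma 3(a) extends the estimate to all later times:

$$
\sup_{s\ge s'+K}\mathbb EF(s)\le C_0|\Delta|^2K^{-c_0}+o(1). \tag{20}
$$

Take $K=\eta^{-1/2}$. Then $e(t)\le C_0|\Delta|^2\eta^{c_0/2}+o(1)$ for all

$$
t\ge h(u+2+K)=\Big[(1+2\eta)^2\frac{2k_2^2}{q\mu^2}+2\eta+\sqrt\eta\Big]\Lambda .
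$$

**Parameters.** Put $\Lambda=\log(C_\eta/\varepsilon)$. Let $\eta\to0$ with $\varepsilon$ so slowly that the preceding estimates apply, the last $o(1)$ term is at most $\eta$, and $\log C_\eta\le\eta\log(1/\varepsilon)$. The controller is $\varepsilon$-quiet by Theorem 2. Every $\Delta$ with $\bar\Delta\ne0$ lies in $\mathcal K_\eta$ for small $\eta$, so the claim follows. ∎

**Remark 1.** By (11), the mean power of inverter $i$ is within $C_0(\mathbb EF)^{1/2}$ of its economic value. The dispatch therefore settles together with the frequency, although Theorem 1 only requires the frequency to settle.

**Remark 2.** Theorems 1 and 3 match when all $q_i$ are equal. This covers communication-free control in the homogeneous model of [1], and centralized control with any ratings.

## V. Unequally Informed Inverters

When the $q_i$ differ, the best-informed inverter can announce its alarm through the grid. The construction below needs the exact network model and a short, large pulse. Its purpose is to show that Theorem 1 is sharp.

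**Theorem 4 (Sharpness).** *For any ratings and sets $S_i$, there are controllers that are $\varepsilon$-quiet for small $\varepsilon$, reach the economic steady state in the absence of noise, and satisfy $\tau/\tau_\varepsilon(q_{\max})\to1$ for all $p$, all $\Delta$ with $\bar\Delta\neq0$, and all $\rho\in(0,1)$.*

*Proof.* Number the buses so that $q_1=q_{\max}$.

**A pulse that leaves no trace.** Let $\pi$ be the characteristic polynomial of $A$, and let $\psi\ne0$ be smooth with support in $(0,1)$. The power input $\pi(\frac d{dt})\dot\psi$ at bus 1 has the state response $\operatorname{adj}(\frac d{dt}I-A)G\mathbf e_1\dot\psi$, which vanishes outside $(0,1)$.

The frequency response at bus $i$ is $\psi_i=\pi_i(\frac d{dt})\dot\psi$, where $\pi_i=\pi\hat H_{i1}$ is a polynomial with $\pi_i(0)\neq0$. Thus $\psi_i$ is nonzero and has integral zero.

**The controller.** Use (11) and (13), but let only bus 1 run the test (12), with $q=q_1$. After each test, all buses stop their controller clocks for one unit of real time. During this *pause*, $z$, $R$ and $\delta$ are held, and the law for $U$ remains in force.

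If bus 1 has just alarmed, and had no other alarm in the preceding $1/\sigma$ units of scaled time, it sends the pulse multiplied by $C_1\sqrt\Lambda$. Each bus $i\ne1$ alarms if, over the pause,
$$\int\psi_i\,dY_i\ge\tfrac12C_1\sqrt\Lambda\int\psi_i^2 .$$

Apart from the pulse, $\chi$ equals a constant plus $G^Tx$ during the pause, and $\psi_i$ cancels the constant. The statistic is thus perturbed by $O(|x(l-)|)$ and by a Gaussian of fixed variance. For a large constant $C_1$, depending only on the model and $\psi$,

$$
\mathbb P(\text{a wrong decision after test }l)\le C_0\gamma_0+\mathbb E|x(l-)|^2/\Lambda . \tag{21}
$$

**Variance.** Delete the pauses from the time axis. Then (14) holds, with additional jumps $x\mapsto e^Ax$ at the integers. These jumps decrease $F$ and leave $m$ and $V$ unchanged.

The drift of $x^TPx$ is at most $C_0(\mathcal D+\sigma^2|\gamma|^2)$, so

$$
\mathbb E|x(l-)|^2\le C_0\,\mathbb E\int_{l-1}^l(\mathcal D+\sigma^2|\gamma|^2).
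$$

An alarm at $i\ne1$ requires an alarm at bus 1 or a wrong decision. Hence (17) holds for every bus, and the proofs of Lemma 3 and Theorem 2 apply on the shortened time axis.

During a pause, $|\chi-\omega^*\mathbf 1|^2$ is at most $C_0F(l-)$, plus $C_0\Lambda$ if a pulse is sent. By (15),
$$\mathbb EF(l-)\le\mathbb E\int_{l-1}^l(F+C_0\sigma^2|\gamma|^2).$$
Pauses occupy a fraction $1/(h+1)$ of real time, and $\Lambda/h=1/\eta$. So $J(p)\le J^*+C\gamma_0$ still holds. Without noise, $F$ decays exponentially and the pulses eventually stop.

**Settling.** We follow the proof of Theorem 3, now without discarding any arrival times. A step inside a pause acts as a step at that integer time. It obeys (18) and perturbs the decision statistic by only $O(|\Delta|)=o(\sqrt\Lambda)$.

By (21), a wrong decision between $s_*-1/\sigma$ and $s_*+N$ has probability $o(1)$. By (19), with probability $1-o(1)$, the first alarm of bus 1 after the step falls within $3/2$ of $s_*+u$. That alarm follows a quiet period of length $1/\sigma$, so it triggers a pulse. Thus $\mathbb P(\Omega)=1-o(1)$, and (20) holds.

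It remains to bound the effect of later pulses on $e(t)$. None is sent within scaled time $1/\sigma$ of the first. For tests after that, (20) with $K$ arbitrarily large gives $\mathbb EF=o(1)$ on the test window. By (16), the pulse probability is then $o(1)$, uniformly in the test and the arrival time. These pulses add at most $C_0\Lambda(h+1)^{-1}o(1)=o(1)$ to $e(t)$.

The pauses stretch time by the factor $1+1/h\to1$. Choosing the parameters as before gives $\limsup\tau/\tau_\varepsilon(q_{\max})\le1$. Theorem 1 gives the reverse inequality. ∎

**Remark 3.** Theorems 1 and 4 prove (1). The ratio of the best communication-free settling time to the best centralized one tends to $\sum_if_i/\max_if_i$, which is $n$ for equal ratings.

## VI. Concluding Remarks

This paper determines how quickly a proportional swing network can reach its economic steady state while keeping nearly minimal frequency variance. Linear control needs a time of order at least $1/\varepsilon$. Resetting one gain of iDroop reduces this to order $\log(1/\varepsilon)$, and no causal controller improves on the constant in (1). To first order, the grid can carry one inverter's decision to the others, but it cannot combine their evidence.

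The results are asymptotic in $\varepsilon$, for a fixed network and a single fixed step. They do not cover turbine dynamics, power limits, colored noise or non-proportional damping and noise.
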